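\documentclass[prl,reprint,nobalancelastpage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dr}{^{\mathrm{dr}}}
\newcommand{\tPhi}{\tilde\Phi}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Mutually avoiding semi-discrete polymers at finite density:\\
proof of the replica formula for all positive moments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The replica method predicts that the $m$-th moment of the partition function of
mutually avoiding directed polymers is governed by a gas of bound states, one
$m$-string for each polymer. At finite density this leads to the
Gaudin--Takahashi integral equation, which Kardar continued to non-integer $m$
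in 1987. We prove that the continued equation gives the exact growth rate of the
moment for every real $m>0$, at every density and tilt. The setting is the
semi-discrete (O'Connell--Yor) polymer, on a cylinder whose length and
circumference diverge proportionally. As a consequence we obtain the whole right
large deviation function of the free energy. The proof uses neither replicas nor
Bethe states. An exchange symmetry of the medium forces a linear elliptic
equation with one unknown coefficient, and Krein's inverse spectral theorem
recovers that coefficient from the moments of a single polymer.
\end{abstract}

\maketitle

\paragraph{Introduction. ---}
Much of what is known about directed polymers (DP) in a random potential was
first found with replicas. The integer moments $\overline{Z^m}$ of the partition
function describe $m$ attracting particles, which bind into a ``string'', and
the statistics of $\ln Z$ are read off by continuing in $m$ \cite{Kardar}. For
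one polymer this route led to the Tracy--Widom law \cite{CLR} and to the large
deviations on a cylinder \cite{BD}. The continuation is not justified, since the
moments grow too fast. For one polymer on the line, however, the growth rates of
the fractional moments have since been established by other means
\cite{GS,Janjigian,DT}.

The method was designed with a harder problem in mind: a finite density of
polymers which may not cross, the standard model of a planar vortex glass.
Kardar \cite{Kardar} mapped the $m$-th moment to a gas of attracting fermions
with $m$ flavours. Under the string hypothesis, its ground state is described by
the integral equation of Gaudin and Takahashi \cite{Gaudin}. He then continued
this equation to small $m$, and Emig and Kardar \cite{EK} used the continuation
to predict the cumulants of the free energy. These predictions have recently been
studied numerically \cite{MSK}.

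For a fixed number $N$ of non-crossing polymers on the line, De Luca and Le
Doussal \cite{DL} found that the right tail of $\ln Z$ is carried by the state
made of $N$ strings of length $m$. They have lately treated $N=2$ on a cylinder
\cite{DL2}, and observe that a microscopic confirmation of those replica results
is missing. Other work on many polymers provides contour integrals for integer
moments on the line \cite{Nica}, stationary measures \cite{BL}, the leading
behaviour of the free energy for large $N$ at fixed time \cite{DS}, and a dimer
domain where the partition function factorizes \cite{DVP}. None of these gives
the fractional moments of a homogeneous system of finite density.

Here we compute these moments for the semi-discrete polymer \cite{OY}, and find
that the gas of $m$-strings gives the exact answer for all real $m>0$. Integer
$m$ plays no special role in the proof, and no string hypothesis is made. The
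main text contains the argument; four supporting results are proved in the
Supplementary Material.

\paragraph{Mutually avoiding directed polymers. ---}
Consider $N$ polymers on a ring of length $L$, at times $l=0,\dots,T$. We lift
their positions to $\R$, with $x_{r+N}(l)=x_r(l)+L$, and impose
\be\label{inter}
x_r(l-1)<x_r(l)<x_{r+1}(l-1).
\ee
Polymer $r$ occupies the interval $[x_r(l-1),x_r(l)]$ of line $l$, and
\eqref{inter} says that these intervals are disjoint. We call the $x_r(l)$
\emph{beads}, and the two differences in \eqref{inter} \emph{steps} and
\emph{gaps}.

Let $B_1,\dots,B_T$ be independent standard Brownian motions on $[0,L]$,
extended to $\R$ with periodic increments. Given tilts $a_l\in\R$, put
$V_l(x)=B_l(x)+a_lx$. With fixed initial beads and free final ones, the
partition function is
\be\label{Z}
Z=\int\prod_{l=1}^T\prod_{r=1}^N e^{V_l(x_r(l))-V_l(x_r(l-1))}\,dx_r(l),
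\ee
integrated over \eqref{inter}. Any other disorder strength reduces to this one
by Brownian scaling. An overline denotes the disorder average. Throughout, $m>0$
is real and
\[
\|X\|=\big(\overline{X^m}\big)^{1/m},\qquad b=a+\frac m2 .
\]

\paragraph{The gas of strings. ---}
With $\psi$ the digamma function, let
\be\label{H}
H(k)=\frac1\pi\operatorname{Re}\big[\psi(m+ik)-\psi(1+ik)\big].
\ee
For integer $m$ this is $\frac1\pi\sum_{j=1}^{m-1}j/(j^2+k^2)$, the scattering
kernel of two $m$-strings. The Gaudin--Takahashi equation for the density
$\sigma$ of string momenta on $[-K,K]$ is
\be\label{GT}
\sigma(k)+\int_{-K}^K H(k-k')\sigma(k')\,dk'=\frac m{2\pi},
\ee
where $K$ is fixed by $\int_{-K}^K\sigma=\rho$. We show below that $K$ and
$\sigma$ exist and are unique for all $m,\rho>0$. Set $b_+=\max(b,0)$ and
\be\label{Lambda}
\Lambda(m)=m\,b_++\int_{-K}^K\!\sigma(k)
\ln\left|\frac{\Gamma(|b|+ik)}{\Gamma(|b|+m+ik)}\right|dk .
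\ee

\begin{theorem}\label{main}
Fix real $m,\rho,\tau>0$ and $a\in\R$. Take $a_l=a$ and $x_r(0)=rL/N$. As
$L\to\infty$ with $N/L\to\rho$ and $T/L\to\tau$,
\[
\frac1{LT}\ln\overline{Z^m}\longrightarrow\Lambda(m).
\]
\end{theorem}

\begin{corollary}\label{ldp}
In the same limit, $\overline{\ln Z}/LT$ converges to
$y_0=\lim_{m\downarrow0}\Lambda(m)/m$, and for every $y>y_0$
\[
\frac{\ln\operatorname{Prob}(\ln Z\ge yLT)}{LT}\longrightarrow
-\sup_{m>0}\big[my-\Lambda(m)\big].
\]
\end{corollary}

To compare with the continuum, put $z=|b|+(m-1)/2$. For large $z$ the logarithm
in \eqref{Lambda} equals
\[
-m\ln z-\frac1{2z^2}\Big[mk^2+\frac{m-m^3}{12}\Big]+O(z^{-4}).
\]
The bracket is the string energy of \cite{DL}. Its integral against $\sigma$ is
the ground state energy used in \cite{Kardar,EK}.

\paragraph{Exchanging two lines. ---}
We start from an exact symmetry, a form of the invariance under the periodic
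Pitman transform \cite{CGS}.

\begin{lemma}\label{exch}
For fixed initial beads, the law of $Z$ is symmetric in $a_1,\dots,a_T$.
\end{lemma}

\begin{proof}
Consider two consecutive lines, say $1$ and $2$, with beads $x$ before and $y$
after. The processes $S=V_1+V_2$ and $W=V_1-V_2$ are independent. The $r$-th
intermediate bead ranges from $\alpha_r=\max(x_r,y_{r-1})$ to
$\beta_r=\min(x_{r+1},y_r)$. Since
$\{\beta_r,\alpha_{r+1}\}=\{x_{r+1},y_r\}$, we have
\[
\sum_{r=1}^N[W(\alpha_r)+W(\beta_r)]=\sum_{r=1}^N[W(x_r)+W(y_r)].
\]
The two-step weight therefore vanishes unless all $\alpha_r<\beta_r$, and then
equals $\prod_r e^{[S(y_r)-S(x_r)]/2}\,I_W(\alpha_r,\beta_r)$, where
\[
I_W(\alpha,\beta)=e^{-[W(\alpha)+W(\beta)]/2}\int_\alpha^\beta e^{W}.
\]
Define
\[
A(x)=1+\big(e^{W(L)}-1\big)\frac{\int_0^xe^W}{\int_0^Le^W},\quad
\tilde W=W-2\ln A .
\]
Then $A(x+L)=e^{W(L)}A(x)>0$, so $\tilde W$ has periodic increments and
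$\tilde W(L)=-W(L)$. Integrating $e^W/A^2$ gives $I_{\tilde W}=I_W$.

By a theorem of Hariya \cite{Hariya}, the map $W\mapsto\tilde W$ preserves the
law of a driftless Brownian motion on $[0,L]$ (of any variance, by scaling). The
Cameron--Martin density of a drift depends only on $W(L)$. Hence the map turns
the drift $a_1-a_2$ into $a_2-a_1$, leaving the two-step weight unchanged.
\end{proof}

\paragraph{Surface tension. ---}
Encode a configuration by its height $h(x,l)=\max\{r:x_r(l)\le x\}$, and let
$u_L(x,t)=h(Lx,\lfloor Lt\rfloor)/L$. At mean density $\rho_0$, the possible
limits are the \emph{profiles}: functions $u$ on $\R\times[0,\tau]$ with
$u(x+1,t)=u(x,t)+\rho_0$, $u_x\ge0$ and $0\le-u_t\le1$. The \emph{slope}
$(\rho,v)=(u_x,-u_t)$ consists of the local density and the occupied fraction.
It is \emph{interior} if $\rho>0$ and $0<v<1$.

For a concave function $s$ of the slope and a step function $a(t)$, put
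\be\label{V}
\mathcal V_s[\phi,a]=\sup_u\int_0^\tau\!\!\int_0^1
\big[s(u_x,-u_t)-a(t)u_t\big]dx\,dt,
\ee
where $u$ runs over the $W^{1,1}$ profiles with $u(\cdot,0)=\phi$.

\begin{proposition}\label{vp}
There is a concave upper semicontinuous function $s$ on
$[0,\infty)\times[0,1]$, depending on $m$, with the following properties. It is
finite at interior slopes, $s(0,v)=mv/2$, and $s\le C_M-M\rho$ for every $M$. If
$\phi$ is piecewise affine with positive slopes,
$x_r(0)=L\phi^{-1}(r\rho_0/N)$ and $a_l=a(l/L)$, then
$L^{-2}\ln\|Z\|\to\mathcal V_s[\phi,a]$ as $N/L\to\rho_0$ and $T/L\to\tau$.
\end{proposition}

Define
\be\label{Phi}
\Phi(\rho,a)=\max_{0\le v\le1}\,[s(\rho,v)+av].
\ee
By Jensen's inequality the limit in Theorem~\ref{main} exists and equals
$m\Phi(\rho,a)$. It remains to show that $\Phi$ coincides with
$\Phi^*:=\Lambda(m)/m$.

The function $\Phi$ is continuous, concave in $\rho$ and convex in $a$, and
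$\Phi(0,a)=b_+$. Its $a$-derivative increases from $0$ to $1$. Thus
$\Phi_{aa}(\rho,\cdot)$ is a probability measure, which we write as
$P_\rho(db)$.

\paragraph{A linear equation. ---}
Modulate the initial density slightly. The modulation relaxes within a boundary
layer, at a cost proportional to the stiffness
$(-\Phi_{\rho\rho}/\Phi_{aa})^{1/2}$. Suppose that the cylinder consists of two
long blocks with different tilts. Only the first block contributes to the cost,
yet by Lemma~\ref{exch} the order of the blocks is irrelevant. So the stiffness
cannot depend on the tilt. The opposite implication, from such a Hessian identity
to commuting flows of limit shapes, is due to Reshetikhin and Sridhar \cite{RS}.

No smoothness of $\Phi$ is known at this stage, so we state the result for
$\tPhi=\Phi*\vartheta$, the convolution in $a$ with
$\vartheta(a)=1/(\pi\cosh a)$.

\begin{proposition}\label{pde}
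There is a locally finite measure $D\ge0$ on $(0,\infty)$ such that, for every
$a$,
\be\label{lin}
\tPhi_{\rho\rho}(d\rho,a)+\tPhi_{aa}(\rho,a)\,D(d\rho)=0 .
\ee
\end{proposition}

\paragraph{The dilute limit. ---}
We know $\Phi$ at $\rho=0$. Its normal derivative there is the growth rate for
a single polymer,
\be\label{gamma}
\gamma(b)=\frac1m\ln\frac{\Gamma(|b|)}{\Gamma(|b|+m)} .
\ee

\begin{proposition}\label{dilute}
If $b<0$, then $\Phi(\rho,a)\le\rho\gamma(b)$ for all $\rho$, and
$\Phi(\rho,a)/\rho\to\gamma(b)$ as $\rho\downarrow0$.
\end{proposition}

We now have both Dirichlet and Neumann data for an elliptic equation. This
determines its coefficient.

\paragraph{The inverse spectral problem. ---}
We use Krein's uniqueness theorem for a vibrating string \cite{Krein}. Let $D$
be a locally finite measure on $[0,\infty)$ with no atom at $0$. For $q>0$ let
$\varphi(\cdot,q)$ be the bounded solution of
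\be\label{string}
\varphi_{\rho\rho}=q^2\varphi\,D,\qquad\varphi(0,q)=1 .
\ee
Then the function $q\mapsto-\varphi_\rho(0^+,q)$ determines $D$.

For any real solution of the differential equation, $|\varphi|$ is convex. So a
solution of sublinear growth is bounded, and a bounded solution which vanishes
at $0$ is zero. Put
\[
\Psi(q)=2\int_{-\infty}^0(1-\cos qb)\,\gamma''(b)\,db<\infty .
\]
The candidate $\Phi^*$ has the following properties.

\begin{lemma}\label{explicit}
Equation \eqref{GT} is uniquely solvable, and $K\mapsto\rho$ is an increasing
bijection of $[0,\infty)$. The function $\Phi^**\vartheta$ solves \eqref{lin}
with
\be\label{Dstar}
D^*(d\rho)=\frac{m^2}{16\pi^2\sigma(K)^4}\,d\rho .
\ee
The function $\varphi^*=\int e^{iqb}\Phi^*_{aa}\,da$ is the bounded solution of
\eqref{string} for $D^*$, and $-\varphi^*_\rho(0^+,q)=\Psi(q)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
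Let $\varphi(\rho,q)=\int e^{iqb}P_\rho(db)$. It is continuous and bounded, and
equals $1$ at $\rho=0$. Differentiate \eqref{lin} twice in $a$ and take the
Fourier transform. The transform of $\vartheta$ has no zeros, so $\varphi$ solves
\eqref{string} on $(0,\infty)$. Its imaginary part is a bounded solution which
vanishes at $0$. Hence $\varphi$ is real, $P_\rho$ is symmetric, and
\be\label{quot}
\frac{1-\varphi(\rho,q)}\rho
=\frac2\rho\int_{(-\infty,0]}(1-\cos qb)\,P_\rho(db).
\ee

Let $\rho\downarrow0$. By Proposition~\ref{dilute} and convexity,
$\Phi_a/\rho\to\gamma'$ for $b<0$. Since $\gamma'(-\infty)=0$, the measures
$P_\rho/\rho$ converge weakly to $\gamma''db$ on each $(-\infty,-\eps]$. Near
$b=0$ we integrate by parts twice. Viewing $\Phi$ as a function of $b$, we get
\[
\int_{(-\eps,0]}\frac{b^2}2P_\rho(db)\le
\int_{-\eps}^0\big[\Phi|_b-\Phi|_{-\eps}\big]db .
\]
After division by $\rho$, the upper limit of the right side is at most
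$\int_{-\eps}^0[\gamma(b)-\gamma(-\eps)]db$. This tends to $0$ with $\eps$,
because $\gamma$ has only a logarithmic singularity. So \eqref{quot} tends to
$\Psi(q)$.

In particular $\varphi_\rho(0^+,q)$ is finite, so $D$ is finite near $0$.
Krein's theorem and Lemma~\ref{explicit} give $D=D^*$, hence
$\varphi=\varphi^*$ and $\Phi_{aa}=\Phi^*_{aa}$. Both $\Phi_a$ and $\Phi_a^*$
vanish at $a=-\infty$, so $\Phi-\Phi^*$ depends on $\rho$ alone. It is affine by
\eqref{lin}. For $b<0$ both functions are $\rho\gamma(b)+o(\rho)$, so the
difference is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ldp}]
As a function of the white noise, $\ln Z$ is $\sqrt{LT}$-Lipschitz. Gaussian
concentration gives $0\le\ln\|Z\|-\overline{\ln Z}\le mLT/2$, which proves the
first claim. The function $\Lambda$ is convex and continuously differentiable
(Section A), and $\Lambda(m)/m\to\infty$ by \eqref{window}. Thus $\Lambda'$ takes
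every value in $(y_0,\infty)$. The upper bound is Markov's inequality. For the
lower bound, tilt the disorder by $Z^m$ with $\Lambda'(m)=y+\eps$. Under the
tilted law $\ln Z/LT\to y+\eps$ in probability, by differentiability of
$\Lambda$. Undo the tilt and let $\eps\downarrow0$.
\end{proof}

\paragraph{Conclusion. ---}
For semi-discrete polymers at finite density, the analytic continuation of the
string equation is exact for all $m>0$ and gives the entire right tail of the
free energy. The proof suggests why. Exchange symmetry reduces the many-body
problem to a single function, the stiffness \eqref{Dstar}. That function is fixed
by the one-polymer quantity \eqref{gamma}, in which $m$ is a real parameter from
the start. The scattering kernel \eqref{H} is an output of the calculation.

Two questions are not settled here. We have not proved that the thermodynamic
limit commutes with the continuum limit $a\to-\infty$, so the white-noise model
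of \cite{Kardar,DL} is not covered. Nor are negative $m$ and the left tail, since
the subadditivity behind Proposition~\ref{vp} requires $m>0$.

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

Sections A to D prove Lemma~\ref{explicit} and Propositions~\ref{vp}, \ref{pde}
and \ref{dilute}, in that order.

\section{A. Solution of the string equation}

The integral representation of $\psi$ shows that the Fourier transform of
$\delta+H$ is
\[
w(p)=\frac{1-e^{-m|p|}}{1-e^{-|p|}},\qquad\min(1,m)\le w\le\max(1,m).
\]
So $H$ is smooth and even, and the operator $1+H$ on $L^2(-K,K)$ obeys the same
bounds. Write
\[
f\dr=(1+H)^{-1}f,\qquad \xi=1\dr,\qquad \zeta=\xi(K),\qquad
J(f)=\int_{-K}^K\xi f=\int_{-K}^Kf\dr .
\]
Then $\sigma=m\xi/2\pi$ and $\rho=mJ(1)/2\pi$. In particular $\rho\asymp K$ and
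$\|\xi\|_{L^2}\le C\sqrt K$.

The following computation is classical in Krein's theory \cite{Denisov}. Let
$R_\pm=H(\cdot\mp K)\dr$. Differentiating the equation for $f\dr$ in $K$ and in
$k$ gives
\[
\partial_Kf\dr=-f\dr(K)R_+-f\dr(-K)R_-,\qquad
\partial_kf\dr=(f')\dr+f\dr(K)R_+-f\dr(-K)R_- .
\]
Hence $\frac d{dK}f\dr(K)=(f')\dr(K)-2R_-(K)f\dr(-K)$. For $f=1$ this reads
$\zeta'=-2R_-(K)\zeta$ with $\zeta(0)=1$, so $\zeta>0$. Also
$\int R_\pm=1-\zeta$. For smooth even $f$ we obtain
\[
\frac d{dK}J(f)=2\zeta f\dr(K),\qquad
\frac d{dK}\frac{f\dr(K)}\zeta=\frac{(f')\dr(K)}\zeta,\qquad
\frac d{dK}\big[\zeta\,(f')\dr(K)\big]=\zeta\,(f'')\dr(K).
\]
The first identity gives $d\rho/dK=m\zeta^2/\pi>0$, so $K\mapsto\rho$ is a
bijection. The first and third give $2\zeta(f')\dr(K)=J(f'')$, since both sides
vanish at $K=0$. Combining these,
\be\label{Jeq}
\partial_\rho^2J(f)=\frac{\pi^2}{m^2\zeta^4}\,J(f''),
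\ee
and the coefficient is the density of $D^*$.

We have $\Phi^*=b_++J(f_{|b|})/2\pi$, where
$f_c(k)=\ln|\Gamma(c+ik)/\Gamma(c+m+ik)|$ is harmonic in $(c,k)$ for $c>0$. By
\eqref{Jeq}, $\Phi^*_{\rho\rho}+D^*\Phi^*_{aa}=0$ for $b\ne0$. Moreover
\be\label{df}
\partial_cf_c(k)=-\int_0^\infty e^{-cp}\,w(p)\cos(kp)\,dp ,
\ee
which is $-\pi$ times the Poisson integral of $\delta+H$. As $c\downarrow0$,
$J(\partial_cf_c)\to-\pi[\xi(0)+\int H\xi]=-\pi$ by \eqref{GT}. So
$\Phi_a^*\to1/2$ from both sides of $b=0$. Thus $\Phi^*$ is $C^1$ in $a$. It is
also $C^1$ in $m$, since $K$ and $\xi$ depend smoothly on $m$.

The derivative $\Phi^*_{aa}$ is bounded near $b=0$, because $\xi$ is smooth at
$k=0$. It is $O(b^{-2})$ at infinity and has integral $1$. Hence
$\Phi^**\vartheta$ solves \eqref{lin}, $\varphi^*$ solves the differential
equation in \eqref{string}, and
\[
1-\varphi^*(\rho,q)=\frac1\pi\int_0^\infty(1-\cos qc)\,J(\partial_c^2f_c)\,dc .
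\]
By \eqref{df} and Plancherel's identity,
$\|\partial_c^2f_c\|_{L^2}\le Cc^{-3/2}$. Therefore
$|1-\varphi^*|\le C_q\sqrt\rho$, and $\varphi^*$ is the bounded solution.
Finally $|\partial_c^2f_c|\le Cc^{-2}$, and $\xi\to1$ uniformly as $K\to0$.
Dominated convergence gives $(1-\varphi^*)/\rho\to\Psi(q)$. This proves
Lemma~\ref{explicit}.

\section{B. The variational principle}

The scheme is that of \cite{CKP}; beads without disorder were treated in
\cite{Sun}. We use that $\|\cdot\|$ is multiplicative on independent factors,
that $\|X_1+\dots+X_j\|\le j^{1+1/m}\max_i\|X_i\|$, and that
$\|e^X\|\ge e^{\overline X}$. Until the end of the section all tilts are zero.

\subsection{Definition and elementary bounds}

Let $U$ be a deterministic union of $\#U$ intervals of the lines, with total
length $|U|$. In each interval, count the successive times at which the Brownian
motion has moved by $1$. Let $\nu(U)$ be the total count. The energy, meaning the
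sum of the Brownian increments, of any $j$ disjoint subintervals of $U$ satisfies
\be\label{nu}
|\text{energy}|\le\nu(U)+2j,\qquad\text{where}\qquad
\overline{e^{\theta\nu(U)}}\le e^{C_\theta(|U|+\#U)}\quad\text{for all }\theta>0.
\ee
The second bound holds because the Laplace transform of the exit time tends to
$0$ at infinity.

A configuration in the square $Q=[0,n]\times\{0,\dots,n\}$ is a height function
on $Q$, up to a constant. For a set $A$ of configurations, define $Z_Q(A)$ as
follows. Sum over the heights on the left side, integrate
$1_Ae^{\text{energy}}$ over the beads at times $1,\dots,n$, and take the supremum
over the beads at time $0$. If the cylinder is cut by a grid, its partition
function is at most the product of the corresponding $Z_Q$, and these are
independent. Let $Z_Q^M$ carry an extra factor $e^M$ for each integrated bead. A
line with $j$ beads has at most $j+1$ occupied intervals, and these beads have
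volume at most $n^j/j!$. So \eqref{nu} gives, also for rectangles,
\be\label{crude}
\|Z_Q^M(\text{all})\|\le e^{C_M|Q|}.
\ee

For a slope $p=(\rho,v)$, let $Z_n(p,\eps)$ be $Z_Q$ of the \emph{tube}
$|h(x,l)-h(0,0)-\rho x+vl|\le\eps n$. Define
\[
s(p)=\lim_{\eps\downarrow0}\limsup_{n\to\infty}n^{-2}\ln\|Z_n(p,\eps)\| .
\]
This function is upper semicontinuous, and $s\le C_M-M\rho$ by \eqref{crude}. We
need three more bounds.

(i) Let $p$ be interior and $0<c\le\min(1,v/4\rho,(1-v)/4\rho)$. Keep each bead
within $c$ of $(r+vl)/\rho$. Outside these windows the occupied set is
deterministic and its energy is Gaussian. Applying Jensen's inequality to the
oscillations inside the windows, we get, with an absolute constant $C$,
\be\label{window}
s(\rho,v)\ge\frac m2(v-2c\rho)+\rho\ln(2c)-C\rho .
\ee

(ii) If $\rho>0$, then $s(\rho,0)=s(\rho,1)=-\infty$. For $v=0$, up to a factor
$e^{O(n\ln n)}$, a configuration in the tube is specified by
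$j=(\rho+O(\eps))n^2$ steps with sum at most $2\eps n^2$. Their volume is at
most $(2\eps n^2)^j/j!$, and the energy is controlled by \eqref{nu}. For $v=1$
use the gaps.

(iii) We have $s(0,v)\le mv/2$. Cut the lines into blocks of length $R$, and mark
each block as empty, full or mixed. There are $3^{n^2/R+O(n)}$ markings. In the
tube at most $C\eps n^2$ blocks are mixed, and they contain all the beads. The
full blocks have total length at most $(v+2\eps)n^2$. By \eqref{nu}, one marking
contributes a norm at most $\exp[(mv/2+C\eps R)n^2]$. Let $\eps\to0$ and then
$R\to\infty$.

\subsection{Upper bound}

Put $\mathcal S(u)=\iint s(u_x,-u_t)$ if $u\in W^{1,1}$, and
$\mathcal S(u)=-\infty$ for other profiles. We claim that, for any initial beads,
\be\label{upper}
\lim_{\eta\downarrow0}\limsup_{L\to\infty}L^{-2}
\ln\big\|Z\big(|u_L-u|_{L^1}<\eta\big)\big\|\le\mathcal S(u).
\ee
Multiply $Z$ by $e^{MNT}$ and cut the cylinder into squares of side
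$\lfloor\lambda L\rfloor$. Leftover strips are handled by \eqref{crude}. On each
square $Q$ let $z_\lambda$ be the constant
$\lim_\eta\limsup_L(\lambda L)^{-2}\ln\|Z^M_Q(A_\eta)\|$, where $A_\eta$ consists
of the restrictions to $Q$ of the configurations in \eqref{upper}. The left side
of \eqref{upper} is at most $\iint z_\lambda-M\rho_0\tau+O(\lambda)$, and
$z_\lambda\le C_M$.

Being monotone in each variable, $u$ is differentiable almost everywhere. Take a
point of differentiability and $\eps>0$. For small $\lambda$, and then small
$\eta$, monotonicity forces $A_\eta$ into the $\eps$-tube on the square containing
that point. Hence $\limsup_{\lambda\to0}z_\lambda\le s(u_x,-u_t)+Mu_x$ there. By
Fatou's lemma the left side of \eqref{upper} is at most $\iint s$, minus $M$
times the singular mass of $u_x$. Let $M\to\infty$.

\subsection{Lower bound}

\begin{lemma}\label{insert}
Let $x^0$ be a configuration on the ring, or of finitely many polymers on the
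line, with all steps and gaps in $[c_0,1/c_0]$. Let $Q_i$ be disjoint squares of
sides $n_i\ge1/\eps$. Assume that in $Q_i$ the height of $x^0$ is within $2$ of
an affine function of slope $p_i$, taken from a fixed finite set of interior
slopes. Let $N_{\rm out}$ be the number of beads of $x^0$ outside the squares.

Let $Z'$ be the partition function restricted to configurations within
$C\max n_i$ of $x^0$, with final beads within $c_0/4$ of $x^0$, and minimized
over initial beads within $c_0/4$ of $x^0$. Then, for small $\eps$,
\[
\ln\|Z'\|\ge\sum_i\big(\ln\|Z_{n_i}(p_i,\eps)\|-C\eps n_i^2\big)-CN_{\rm out},
\]
where $C$ depends only on $m$, $c_0$ and the set of slopes.
\end{lemma}

\begin{proof}
Consider one square $Q$, of side $n$. The beads of a configuration $x$ in the
tube can be labelled so that $|x-x^0|\le C_1\eps n$. Let $\mathcal I$ be the set
of labels $(r,l)$ with $l$ strictly between the bottom and the top of $Q$, and
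with $x^0_r(l)$ in $Q$ at distance at least $2C_1\eps n$ from its vertical sides.
All these beads are present in $x$.

Join two labels when they are compared in \eqref{inter}, and let $d$ be the graph
distance to the complement of $\mathcal I$. Put $\beta=c_0d/8$ and move each bead
of $\mathcal I$ to
\[
x'=x^0+F(x-x^0,\beta),\qquad
F(y,\beta)=\begin{cases}y,&|y|\le\beta,\\
\operatorname{sgn}(y)\,(2\beta-\beta^2/|y|),&|y|>\beta.\end{cases}
\]
The function $F$ is $C^1$, with $0<F_y\le1$, $|F|<2\beta$ and
$|F_\beta|\le2(1-F_y)$. Interpolate $x$, $x^0$ and $\beta$ linearly along an edge
on which $\Delta x>0$. The derivative of $x'$ along the edge is
\[
F_y\,\Delta x+(1-F_y)\,\Delta x^0+F_\beta\,\Delta\beta
\ge F_y\,\Delta x+(1-F_y)(c_0-c_0/4)>0 .
\]
So $x'$ satisfies \eqref{inter}. Beads with $d=1$ end within $c_0/4$ of $x^0$.
Beads with $d\ge d_*=8C_1\eps n/c_0$ do not move. The map is injective. At most
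$Cnj$ labels have $d\le j$, so its Jacobian is at least
$\prod_{d<d_*}(d/d_*)^2\ge e^{-C\eps n^2}$.

Let $Q'$ be $Q$ with a margin $C_2\eps n$ removed. For $C_2$ large, the occupied
set in $Q'$ is determined by beads which do not move. Let $\hat Z_Q$ be the
integral of $e^{\text{energy in }Q'}$ over the beads of $\mathcal I$, subject to
\eqref{inter} and $|x-x^0|\le C_1\eps n$. The other beads of the tube lie in a
set of total length $C\eps n^2$. So \eqref{nu} gives
\[
Z_n(p,\eps)\le e^{C\eps n^2+\nu(Q\setminus Q')}\hat Z_Q ,
\]
and the two factors are independent.

Now use the configurations $x'$ in every square, and let all remaining beads range
within $c_0/4$ of $x^0$. All constraints hold. If $U$ is the region swept by the
polymers, minus the $Q_i'$, then
\[
Z'\ge\exp\Big[-C\eps\sum_i n_i^2-CN_{\rm out}-\nu(U)\Big]\prod_i\hat Z_{Q_i}.
\]
The factors are again independent, and \eqref{nu} completes the proof.
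\end{proof}

Call a profile \emph{regular} if it is piecewise affine with interior slopes. For
such $u$, define $x^0$ by $u(x_r^0(l)/L,l\tau/T)=r\rho_0/N$. For each slope $p$
of $u$ choose $n\ge1/\eps$ with $\ln\|Z_n(p,\eps)\|\ge(s(p)-\eps)n^2$, and tile
the corresponding piece with such squares. As $L\to\infty$ we have
$N_{\rm out}=O(L)$. Letting $\eps\to0$ afterwards, we get for every $\eta>0$
\be\label{lower}
\liminf_{L\to\infty}L^{-2}\ln\big\|Z\big(|u_L-u|_{L^1}<\eta\big)\big\|
\ge\mathcal S(u).
\ee

\subsection{Proof of Proposition~\ref{vp}}

An affine profile with slope between two interior slopes $p,p'$ is a uniform
limit of regular profiles made of alternating strips of slopes $p$ and $p'$. So
\eqref{upper} and \eqref{lower} show that $s$ is concave in the interior. It is
finite there by (i). By (i)--(iii) and upper semicontinuity, its boundary values
are the upper limits of its interior values. Hence $s$ is concave everywhere, and
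$s(0,v)=mv/2$.

We record two facts about \eqref{V}. They hold for any concave $s$ which is
bounded above and finite in the interior.

(a) $\mathcal V_s$ is continuous in $\phi$ for the uniform norm, as long as
$\phi'$ stays in a compact subset of $(0,\infty)$. Indeed, given $\phi_1$, put
$\theta=4|\phi-\phi_1|_\infty$. Interpolate linearly from $\phi$ to
$\phi_1-\theta/2$ in time $\theta$, and then follow a competitor for $\phi_1$.
The loss is $O(\theta)$.

(b) For $\phi$ as in the proposition, the supremum may be restricted to regular
profiles. Mix a competitor with a small multiple of $\phi(x)-t/2$ and mollify it.
By concavity the loss is small, and the slopes now lie in a compact interior set.
Restore the initial value as in (a), and interpolate on a fine grid of right
triangles.

The tilts multiply each weight by $\exp[-L^2\iint a\,\partial_tu_L+O(L)]$.
Occupation variables are bounded, so this functional converges whenever $u_L$
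converges in $L^1$. The lower bound in Proposition~\ref{vp} now follows from
\eqref{lower} and (b). The $u_L$ are monotone and bounded, hence precompact in
$L^1$. Their limits are profiles with $\phi-t\le u\le\phi$. A finite cover and
\eqref{upper} give the upper bound.

\section{C. Derivation of the linear equation}

\subsection{Smoothing in the tilt}

Let $\tilde s(\rho,v)=\inf_a[\tPhi(\rho,a)-av]$. This function is concave, upper
semicontinuous, finite in the interior, and at most $C_M-M\rho$. Fix $a_1,a_2$
and positive integers $\tau_1,\tau_2$. Let $a^{12}(t)$ equal $a_1$ for a time
$\tau_1$ and then $a_2$ for a time $\tau_2$. Let $a^{21}$ have the two blocks in
the other order. We claim that, for $\phi$ as in Proposition~\ref{vp},
\be\label{swap}
\mathcal V_{\tilde s}[\phi,a^{12}]=\mathcal V_{\tilde s}[\phi,a^{21}].
\ee

Let $c(t)$ be a $1$-periodic step function, and put
\[
s_c(\rho,v)=\max\Big\{\int_0^1\big[s(\rho,v(t))+c(t)v(t)\big]dt:\
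\int_0^1v(t)\,dt=v\Big\}.
\]
The transform \eqref{Phi} of $s_c$ is $\int_0^1\Phi(\rho,a+c(t))\,dt$. Since
$\Phi$ is $1$-Lipschitz in $a$, we can choose $c$ so that $s_c$ is uniformly as
close to $\tilde s$ as we wish. By Lemma~\ref{exch} and Proposition~\ref{vp},
$\mathcal V_s[\phi,a^{12}+c(j\,\cdot)]=\mathcal V_s[\phi,a^{21}+c(j\,\cdot)]$
for all integers $j\ge1$. So it suffices to show that, for a step function $a$,
\[
\lim_{j\to\infty}\mathcal V_s[\phi,a+c(j\,\cdot)]=\mathcal V_{s_c}[\phi,a].
\]

For the lower bound take a regular profile, using (b). On each affine piece
choose a nearly optimal step function $v(t)\in(0,1)$, and add the periodic
corrector $j^{-1}\int_0^{jt}(v-v(t'))dt'$. Truncate the corrector at a small
multiple of the distance to the boundary of the piece. The truncation affects an
area $O(1/j)$ and keeps the slopes interior.

For the upper bound take any competitor, mix it with a small multiple of
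$\phi(x)-t/2$, and mollify in $x$ only. The loss is small uniformly in $j$. Now
the slopes lie in a compact interior set and $u_x$ is Lipschitz in $t$, both
uniformly in $j$. Let $\hat u$ be the average of $u$ over $[t,t+1/j]$. By the
definition of $s_c$, the average of $s(u_x,-u_t)-c(jt)u_t$ over the same interval
is at most $s_c(\hat u_x,-\hat u_t)+o(1)$. The initial value of $\hat u$ is close
to $\phi$, so (a) applies. This proves \eqref{swap}.

\subsection{The cost of a small modulation}

The function $\tPhi_{aa}=P_\rho*\vartheta$ is positive and jointly continuous.
Because $|\vartheta'|\le\vartheta$, the measures
$M_i=-\tPhi_{\rho\rho}(d\rho,a_i)$ are bounded by multiples of each other. Let
$f=dM_1/dM_2$ and $\kappa_i=\tPhi_{aa}(\rho_0,a_i)$. We shall prove that
\be\label{goal}
f(\rho_0)\,\kappa_2/\kappa_1\ge1\qquad\text{for $M_2$-almost every }\rho_0 .
\ee
Exchanging the indices then gives equality. So the measure
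$-\tPhi_{\rho\rho}/\tPhi_{aa}$ does not depend on $a$, which is
Proposition~\ref{pde}.

Let $\mu(a)$ be the mean of the two one-sided $\rho$-derivatives of $\tPhi$ at
$\rho_0$, and put
\[
g(y,a)=\tPhi(\rho_0,a)+\mu(a)y-\tPhi(\rho_0+y,a),\qquad g_i=g(\cdot,a_i).
\]
As $g$ is the convolution of $\vartheta$ with a nonnegative function,
$|\partial_ag|\le g$. For $M_2$-almost every $\rho_0$,
\be\label{good}
g_1(y)/g_2(y)\to f(\rho_0)\quad(y\to0),\qquad
g_2(y)\ge cy^2\quad\text{near }0,
\ee
with $c>0$. At an atom this is clear. At other points, write $M_2$ as the image
of Lebesgue measure under its quantile function $\chi$. Then \eqref{good} holds
at Lebesgue points of $f\circ\chi$ where $\chi$ has a finite derivative. Fix such
a $\rho_0$, and write $f=f(\rho_0)>0$.

In a block with tilt $a_i$, write
\[
u=\rho_0x-\tPhi_a(\rho_0,a_i)\,t+\omega(x-\mu'(a_i)t,\,t),
\]
where $\omega$ is $1$-periodic in its first argument. Define the cost density
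\[
\mathcal L_i(\omega_x,\omega_t)=\tPhi(\rho_0,a_i)+\mu(a_i)\omega_x
-\tilde s(u_x,-u_t)+a_iu_t .
\]
It is convex, lower semicontinuous and superlinear. By the definition of
$\tilde s$, with $\rho=\rho_0+\omega_x$ and $v=-u_t$,
\[
\mathcal L_i=g_i(\omega_x)+\sup_\alpha\big[\alpha v-\tPhi(\rho,a_i+\alpha)
+\tPhi(\rho,a_i)\big]\ge0 .
\]
Here $v-\tPhi_a(\rho,a_i)=-\omega_t+\partial_ag(\omega_x,a_i)
=-\omega_t+O(g_i(\omega_x))$. Therefore
\be\label{local}
\mathcal L_i=(1+o(1))\Big[g_i(\omega_x)+\frac{\omega_t^2}{2\kappa_i}\Big]
\qquad\text{as }(\omega_x,\omega_t)\to0 .
\ee

Take $\phi=\rho_0x+\phi_\delta$ with
$\phi_\delta(x)=\delta\operatorname{dist}(x,\mathbb Z)$. The term
$\mu(a_i)\omega_x$ integrates to zero. So \eqref{swap} says that the infimum
$\mathcal E$ of the total cost is the same for both orders of the blocks. For
small $\delta$ we have $\mathcal E\le1$, as one sees by flattening $\phi_\delta$
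in unit time.

Put $G(\delta)=[g_2(\delta)+g_2(-\delta)]/2$. Since $G(\delta)\ge c\delta^2$,
there is a sequence $\delta\to0$ along which $G(\delta/2)\ge G(\delta)/8$. We
work along this sequence. Let $\lambda=(f\kappa_1/\kappa_2)^{1/2}$, and choose
$\tau_2\ge\delta^{-3}$ and $\tau_1\ge(\tau_2+1)/\lambda$.

\emph{Step 1: a competitor with small gradient.}
Put block $2$ first and discard the cost of block $1$. On block $2$, minimize the
integral of $\mathcal L_2+\eps(\sqrt{1+|\nabla\omega|^2}-1)$ with initial value
$\phi_\delta$. There is a unique minimizer $\omega$. For small $\eps$ it satisfies
$\iint\mathcal L_2\le\mathcal E+\delta^3$.

Replacing two functions by their maximum and minimum preserves the sum of their
costs. Hence ordered initial values have ordered minimizers. Comparing $\omega$
with constants and with $\omega(\cdot+z,\cdot)\pm\delta|z|$, we find
$0\le\omega\le\delta/2$ and $|\omega_x|\le\delta$.

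Extend $\omega$ by $\phi_\delta$ to $t<0$, and replace it by its average over
$[t-\theta,t]$, where $\theta=\delta G(\delta)^{-1/4}$. Now
$|\omega_t|\le G(\delta)^{1/4}$. By convexity the cost has grown by at most
$2\theta G(\delta)=o(\delta\sqrt{G(\delta)})$.

At some time before $\tau_2$ we have $\int g_2(\omega_x)dx\le C/\tau_2$. From that
time on, interpolate $\omega$ linearly to its spatial mean in unit time, and then
keep it constant. By \eqref{good} and Poincar\'e's inequality this costs
$O(\delta^3)$. In view of \eqref{local}, the resulting function satisfies
\be\label{action}
\mathcal A:=\int_0^\infty\!\!\int_0^1\Big[g_2(\omega_x)
+\frac{\omega_t^2}{2\kappa_2}\Big]
\le(1+o(1))\,\mathcal E+o\big(\delta\sqrt{G(\delta)}\big).
\ee

\emph{Step 2: the error term is negligible.}
The difference $\omega(\frac12,t)-\omega(0,t)$ starts at $\delta/2$. Let $t_1$ be
the first time it equals $\delta/4$. Before $t_1$, Jensen's inequality gives
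$\int g_2(\omega_x)dx\ge G(\delta/2)$. At time $t_1$ the $2\delta$-Lipschitz
function $\omega-\phi_\delta$ has supremum norm at least $\delta/8$, hence $L^2$
norm at least $c\delta$. Therefore
\[
\mathcal A\ge t_1G(\delta/2)+c\,\delta^2/t_1\ge c\,\delta\sqrt{G(\delta)} .
\]
So \eqref{action} becomes $0<\mathcal A\le(1+o(1))\mathcal E$.

\emph{Step 3: the other order.}
Put block $1$ first and use $\omega(x,\lambda t)$ in it. This function is constant
by time $\tau_1$, so it can be continued through block $2$ at no cost. By
\eqref{good} and \eqref{local},
\[
\mathcal E\le(1+o(1))\iint\Big[\frac f\lambda\,g_2(\omega_x)
+\frac{\lambda\,\omega_t^2}{2\kappa_1}\Big]
=(1+o(1))\sqrt{f\kappa_2/\kappa_1}\;\mathcal A .
\]
Together with Step 2 this proves \eqref{goal}.

\section{D. The dilute limit}

Throughout this section $b<0$.

\subsection{Lower bound: polymers in separate tubes}

Let $Z_1(n,X)$ be the partition function, without tilt, of one polymer on $\R$
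which goes from $0$ to $X$ using $n$ lines. Janjigian \cite{Janjigian} proved
that for all real $m,p>0$
\[
\lim_{n\to\infty}\frac1n\ln\overline{Z_1(n,np)^m}
=\min_{z>0}\Big[p\Big(\frac{m^2}2+mz\Big)+\ln\frac{\Gamma(z)}{\Gamma(z+m)}\Big].
\]
Choose $p=[\psi(|b|+m)-\psi(|b|)]/m$, so that the minimum is at $z=|b|$. Then
$n^{-1}\ln\|Z_1(n,np)\|+ap\to\gamma(b)$.

Fix $n$, let $d=np+1$, and take $1/\rho>d+2$. For every $r$ and $j$, require that
$x_r(jn)-x_r(0)\in[jd,jd+1]$, and that $x_r(l)-x_r(0)\in[jd+1,(j+1)d]$ for
$jn<l<(j+1)n$. The polymers then avoid each other, and different pairs $(r,j)$
use disjoint parts of the medium. Each pair contributes a copy of
$e^{anp}Z_1(n,np)$. The two unit windows contribute at least an independent
factor of norm $e^{-C}$. Hence
\[
\frac{\Phi(\rho,a)}\rho\ge\frac1n\ln\|Z_1(n,np)\|+ap-\frac Cn .
\]
Letting $\rho\to0$ and then $n\to\infty$ gives
$\liminf_{\rho\to0}\Phi/\rho\ge\gamma(b)$.

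\subsection{Upper bound: polymers do not bind}

We work on $(-\infty,0]$, with stationary initial data of the kind used in
\cite{BL}. Write $\mathcal K_Bf(y)=\int_{-\infty}^yf(x)e^{B(y)-B(x)}dx$. Let
$f_0(x)=e^{W(x)+zx}$, where $z>0$ and $W$ is an independent standard Brownian
motion with $W(0)=0$. Put
\[
f_l=\mathcal K_{B_l}f_{l-1},\qquad \tilde B_l=B_l+\ln f_{l-1}-\ln f_l .
\]
The Burke property \cite{OY,SV} says that the following are independent:
\begin{itemize}
\item the ratios $f_{l-1}(0)/f_l(0)$, $1\le l\le T$, which are Gamma variables of
shape $z$;
\item the increments of the $\tilde B_l$ on $(-\infty,0]$, which are standard
Brownian;
\item the function $f_T/f_T(0)$ on $(-\infty,0]$, which has the law of $f_0$.
\end{itemize}

We also need the intertwining relation, for $g\ge0$,
\be\label{twine}
\mathcal K_{B_l}\Big[f_{l-1}\int_{-\infty}^{\,\cdot}\frac g{f_{l-1}}\Big]
=f_l\int_{-\infty}^{\,\cdot}\frac{\mathcal K_{\tilde B_l}g}{f_l}.
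\ee
To check it, let $A=f_le^{-B_l}$ and $Y=\int_{-\infty}^{\,\cdot}g/f_{l-1}$. The
left side divided by $f_l$ is $A^{-1}\int Y\,dA$. This vanishes at $-\infty$, and
its derivative is $A'A^{-2}\int AY'$. The latter equals
$\mathcal K_{\tilde B_l}g/f_l$, because $A'=f_{l-1}e^{-B_l}$ and
$e^{\tilde B_l}=f_{l-1}/A$.

Choose $m<z_1<\dots<z_N$. Build $f^{(1)}_l$ from the $B_l$ with parameter $z_1$.
Then build $f^{(2)}_l$ from the $\tilde B_l$ with parameter $z_2$ and a fresh
$W$, and so on. Define the iterated integrals
\[
F_l^{(i)}=f_l^{(1)}\int_{-\infty}^{\,\cdot}\frac{f_l^{(2)}}{f_l^{(1)}}
\int_{-\infty}^{\,\cdot}\cdots
\int_{-\infty}^{\,\cdot}\frac{f_l^{(i)}}{f_l^{(i-1)}},\qquad
\Delta_l(x)=\det\big[F_l^{(i)}(x_j)\big]_{i,j=1}^N .
\]
By \eqref{twine}, $F^{(i)}_l=\mathcal K_{B_l}F^{(i)}_{l-1}$. The determinant of
the kernel of $\mathcal K_{B_l}$ is the one-step weight of $N$ non-crossing
polymers. The Cauchy--Binet formula therefore gives
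\be\label{CB}
\Delta_T(y)=\int_{x_1<\dots<x_N}\Delta_0(x)\,Z_N(x\to y)\,dx ,
\ee
where $Z_N$ is the $T$-step partition function on the line, without tilt.

Dividing the columns by $f^{(1)}_l(x_j)$, subtracting consecutive columns and
iterating, we write $\Delta_l(x)$ as an integral over interlacing arrays. This
shows that $\Delta_l(x)$ is positive and involves the $f_l^{(i)}$ only on
$[x_1,x_N]$. It is homogeneous of degree one in each $f_l^{(i)}$.

Let $\Omega$ be a compact box of strictly ordered points in $(-\infty,0]^N$.
Integrate \eqref{CB} over $y\in\Omega$, and keep only $x\in\Omega-X$. The left
side is $\prod_if_T^{(i)}(0)$ times an independent copy of $\int_\Omega\Delta_0$,
which has all moments. On the right, $\Delta_0(x)$ is at least
$\prod_if_0^{(i)}(-X)$ times an independent copy of $\min_\Omega\Delta_0$. These
factors are independent of $Z_N$. Since
\[
\|f_T^{(i)}(0)\|=\Big[\frac{\Gamma(z_i-m)}{\Gamma(z_i)}\Big]^{T/m},\qquad
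\|f_0^{(i)}(-X)\|=e^{-(z_i-m/2)X},
\]
we obtain, with $C$ independent of $T$ and $X$,
\[
\ln\Big\|\int_{\Omega-X}\!dx\int_\Omega dy\,Z_N(x\to y)\Big\|
\le C+\sum_{i=1}^N\Big[\frac Tm\ln\frac{\Gamma(z_i-m)}{\Gamma(z_i)}
+\Big(z_i-\frac m2\Big)X\Big].
\]

Fix an interior slope $(\rho,v)$ and take $X=Tv/\rho$. Divide by $NT$, let
$T\to\infty$, and then let all $z_i\to m+|b|$. The right side tends to
$\gamma(b)-av/\rho$.

For the left side, apply Lemma~\ref{insert} to a translate of
$x_r^0(l)=(r+vl)/\rho$, $1\le r\le N$, with $\Omega$ the box of final windows.
Squares of a fixed side $n$, chosen as in \eqref{lower}, cover all but a fraction
$O(n/N)$ of the strip. So the lower limit of the left side is at least
$s(\rho,v)/\rho-C\eps-Cn/N$. Let $N\to\infty$ and then $\eps\to0$. We find
$s(\rho,v)+av\le\rho\gamma(b)$, and maximizing over $v$ completes the proof of
Proposition~\ref{dilute}.

\end{document}
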